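# The Memory Needed to Sample Kronecker Family Models in Random Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge-by-edge generators for the Kronecker Product Graph Model (KPGM) can write edges in random order without storing them, but they repeat edges and sample the wrong distribution. Group probability sampling is exact, but it stores the edges it has placed. We determine how much memory is needed to write a correct sample in uniformly random order, when neither the output nor past random bits can be reread. For every model with independent edges and average degree tending to infinity, $1-o(1)$ bits per edge are necessary, even at total variation error 0.99. A new exact sampler uses $O(1)$ bits per edge with high probability, although a typical KPGM edge takes logarithmically many bits to store. For a fixed Kronecker seed with entries in $(0,1)$ and sum $S>1$, and a fixed error, the memory has three regimes, which we identify apart from their boundaries. It jumps from at most logarithmic to polynomial in the number of nodes when the sum of the squared seed entries passes 1. For the mixed KPGM with $K$ levels, of which $\ell<K$ are untied and $\ell\to\infty$, the memory is $\Theta(S^K+\ell S^\ell)$ bits.**

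## I. Introduction

Synthetic networks are often too large to hold in memory, so generators write them as a stream of edges. The order of this stream matters. If it is uniformly random, then every prefix is a fair sample of the edges, and an algorithm under test cannot exploit locality left behind by the generator.

For KPGM [2], the edge-by-edge generator [2], [4] gives a random order for free, because it draws cells independently. Moreno, Pfeiffer, Neville and Kirshner [1] showed that it does not sample the model, whether or not repeated edges are rejected. They replaced it with *group probability* (GP) sampling, which is exact for KPGM and for the mixed KPGM (mKPGM) [3]. Their KPGM sampler checks each new edge against those already placed, and its order is random only inside each group. Later work extended grouping to other models [5], removed the check by listing edges in a fixed order [6], and accelerated edge-by-edge generation [7]. We ask whether one sampler can be correct, write in random order, and use little memory.

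The closest earlier results concern uniform distributions. One can draw $k$ of $n$ items in random order with $O(k)$ words [8] or with $n+o(n)$ bits [9]. Hagerup and Kammer [9] proved that a full random permutation needs $n-\log(n+1)$ bits. Menuhin and Naor [10] related the memory of a permutation generator to the entropy and predictability of its output. In both lower bounds every item must appear exactly once. They do not cover a sparse graph, where few cells appear, nor a sampler that may sometimes repeat one.

Errors are allowed in the problem of sampling two disjoint subsets of $[n]$. This takes $\Omega(\sqrt n)$ bits of communication for sets of size $\sqrt n$ at a small constant error [11]. It takes $\Omega(n)$ bits for a uniform disjoint pair, even at error exponentially close to 1 [12]. Kronecker models call for a bound that handles sparse sets whose probabilities range over exponentially different scales.

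We prove such a bound for every probability matrix and every fixed error below 1. It has leading constant 1 whenever the average degree tends to infinity. We then give a sampler that matches it up to constant factors in the memory and the error, plus a logarithmic term. The sampler stores only enough about the edges to keep them apart. We evaluate these bounds for KPGM and for the order used in [1], and treat mKPGM by a separate argument. A further bound applies to all output orders: with $M$ bits, the order carries at most about $\log M$ bits of entropy per edge, provided that the average degree is at least logarithmic.

All lower bounds concern the true output distribution, as do the exactness theorems of [1]. They do not exclude pseudorandom generators that only fool efficient tests (compare [10]).

## II. Background

A graph on $N_v\ge2$ nodes is a subset $G$ of the $N=N_v^2$ cells of the adjacency matrix. We fix a linear order on the cells. In an *independent-edge model*, each cell $e$ belongs to $G$ independently with probability $\pi_e$, and $\mu=\sum_e\pi_e$ is the expected number of edges. We write $\log$ for $\log_2$ and $d_{TV}$ for total variation distance.

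### A. Kronecker Product Graph Model

**Model:** Fix a $b\times b$ seed $\Theta=(\theta_{ij})$ with $b\ge2$, and put $S_s=\sum_{ij}\theta_{ij}^s$ and $S=S_1$. Throughout, we assume
$$0<\theta_{ij}<1,\qquad S>1,$$
and let $K\to\infty$. A cell is a word of $K$ index pairs $(i,j)$, and $\pi_e$ is the product of the corresponding $\theta_{ij}$. KPGM is the resulting independent-edge model, with $N_v=b^K$ and $\mu=S^K$. Constants in statements about Kronecker models may depend on $\Theta$ and on the fixed error.

**Sampling:** Edge-by-edge sampling draws cells independently with probabilities $\pi_e/S^K$. Its rejection variant discards repeats until it has $X$ distinct edges. GP sampling groups the cells by how often each pair $(i,j)$ occurs in them. It visits the groups in a fixed order, draws a binomial count for each, and places that many distinct edges uniformly.

### B. mixed Kronecker Product Graph Model

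**Model:** The layer $G_\ell$ is a KPGM graph with $\ell$ levels. For $\ell\le k<K$, each edge of $G_k$ has $b^2$ children, obtained by appending a pair $(i,j)$. Each child enters $G_{k+1}$ independently with probability $\theta_{ij}$. The sample is $G=G_K$.

### C. Streaming Samplers

**Model:** A *sampler* holds a binary string, its state, starting from a random $W_0$. In step $t\ge1$ it uses only $t$, $W_{t-1}$ and fresh randomness. It either halts, or writes one cell and chooses $W_t$. It halts almost surely. Its program may depend on the graph model in any way, and it has unlimited time and scratch space within a step.

**Complexity:** The *peak memory* of a run is the length of its longest state. An *$M$-bit sampler* always has peak memory at most $M$, so it has fewer than $2^{M+1}$ states. To *truncate* a sampler at $M$ is to halt it when it would need a longer state. This gives an $(M+1)$-bit sampler whose output is a prefix of the original output.

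**Space of lists:** A list of cells is *simple* if no cell occurs twice. The *repeat probability* of a sampler is the probability that its list is not simple. The *shuffled law* of a graph model is obtained by drawing $G$ and listing its edges in uniformly random order. Our main quantity is
$$M_\varepsilon=\min\{M:\text{some $M$-bit sampler is within distance $\varepsilon$ of the shuffled law in } d_{TV}\}.$$

## III. Lower Bounds for Independent-Edge Models

### A. Representation

Cut the output list into blocks at fixed positions. Given the length of the list and the states at the cuts, the probability of a run factors over the blocks. The blocks are therefore conditionally independent. We will show that independent blocks can avoid one another only if the states reveal which block receives almost every edge.

Cells of very small probability rarely collide, so they should not count towards the memory. To discount them, for $r\ge0$ let $\tau(r)$ be the largest $\tau\in[0,1]$ with $\sum_e\min(\pi_e,\tau)^2\le r^2$. Define the *excess mass*
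$$D(r)=\sum_e\big(\pi_e-\tau(r)\big)_+ .$$
It is nonincreasing, $D(0)=\mu$, and $D(r)=0$ once $r^2\ge\sum_e\pi_e^2$. By Cauchy–Schwarz, every set $F$ of cells satisfies
$$D(r)\ge\sum_{e\in F}\pi_e-r\sqrt{|F|}.\tag{1}$$

### B. Analysis

Proofs are collected in the appendix. The main tool reveals the cells one at a time, a familiar device in lower bounds for set disjointness [13].

**Lemma 1.** *Let $X_1,\dots,X_L$ be random sets of cells that are independent given a discrete variable $Z$. Let $\Delta$ be the event that they are pairwise disjoint, and suppose $\Pr(\Delta)\ge1-\rho$. There is a deterministic rule that guesses an index for each cell $e$, using only $Z$ and the restrictions of the $X_i$ to the cells before $e$, with the following property. Call $e$ a mistake if it lies in some $X_i$ whose index was not guessed. Then for all weights $w_e\ge0$,*
$$\mathbb E\Big[\mathbf 1_\Delta\sum_{\text{mistakes }e}w_e\Big]\le2\|w\|_2\sqrt\rho .$$

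A shuffled list, cut at a binomial position, assigns its edges to the two sides by fair coins. Guessing these coins requires about one bit of state for each.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds for every independent-edge model. If an $M$-bit sampler is within distance $1-\eta$ of the shuffled law and has repeat probability at most $\rho$, then*
$$M\ge(1-\eta)\,D(C_\eta\sqrt\rho)-2\log(N+2)-C_\eta .$$

**Corollary 1.** *Consider a sequence of independent-edge models.*

*(a) If $\mu/N_v\to\infty$, then $M_\varepsilon\ge(1-o(1))\mu$ for every fixed $\varepsilon<1$.*

*(b) If $\mu/\log N_v\to\infty$, then every exact sampler of the shuffled law has peak memory at least $(1-o(1))\mu$ with probability $1-o(1)$.*

The next theorem assumes nothing about the model or the order. It measures the randomness of the order by the entropy $H(\Lambda\mid G)$ of the list given its edge set. Its proof adds Lemma 1 to a compression argument of the kind used for permutations in [10].

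**Theorem 2.** *Let an $M$-bit sampler have repeat probability $\rho<1$. Let $\Lambda$ be its list conditioned on being simple, and let $G$ be the set of cells in $\Lambda$. Then*
$$H(\Lambda\mid G)\le\mathbb E|G|\,\big(\log(M+1)+1\big)+O\!\Big(\Big(1+\frac{N_v\sqrt\rho}{1-\rho}\Big)\log N_v\Big).$$

For $\rho\le1/2$ and $\mathbb E|G|\ge N_v\log N_v$, this is $\log(M+1)+O(1)$ bits per edge.

## IV. Sampling with a Constant Number of Bits per Edge

Rejection stores $\Theta(\log N_v)$ bits for each edge. We instead store disjoint regions that contain one edge each, and choose the edge inside a region only when it is written. Delaying random digits in this way is a classical idea in exact sampling [14], [15].

### A. Representation

Discard the cells with $\pi_e=0$. Lay the others along $[0,\mu]$ as segments of length $\pi_e$. As in Gilbert–Moore coding [16], represent each cell by its midpoint
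$$x_e=\sum_{f<e}\pi_f+\pi_e/2 .$$
An interval *contains* $e$ if it contains $x_e$. Given $G$, the code of a half-open interval is

- $\mathtt0$, if it contains no edge;
- $\mathtt1$, if it contains exactly one edge;
- $*$ followed by the codes of its two halves, otherwise.

The *buckets* are the intervals $[i,i+1)$ for integers $0\le i<\lceil\mu\rceil$. The *sketch* of $G$ is the concatenation of their codes. For an interval $I$ coded $\mathtt1$, let $\nu_I$ be the law of the edge in $I$ given that there is exactly one:
$$\nu_I(e)\propto\pi_e\prod_{f\text{ in }I,\ f\ne e}(1-\pi_f).$$

### B. Algorithm

**Algorithm 1** Sketch Sampling

1. **for** each bucket **do**
2. &emsp;Sample its edges, append its code to the sketch, and discard the edges.
3. **while** the sketch contains a $\mathtt1$ **do**
4. &emsp;Choose one of the $\mathtt1$ symbols uniformly, and let $I$ be its interval.
5. &emsp;Draw $e\sim\nu_I$ and write $e$.
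6. &emsp;Replace the chosen symbol by $\mathtt0$.

### C. Complexity

Only the sketch is needed between outputs. For KPGM the algorithm can also be run in $O(K\cdot S^K)$ expected time, counting real arithmetic and standard random variates at unit cost. This is the same $O(K)$ per edge as in [1].

Order the cells lexicographically. A descent through the $K$ levels then computes $x_e$, or finds the segment that covers a given point, in $O(K)$ operations. The cells in one bucket have total probability at most 2.

For line 2, run a Poisson process of rate $c=1/(1-\theta_{\max})$ on the segments of these cells. Keep a point in the segment of $e$ with probability $-\ln(1-\pi_e)/(c\pi_e)\le1$. Each cell then keeps at least one point independently with probability $\pi_e$. For line 5, propose $e$ in $I$ with probability proportional to $\pi_e$, and accept with probability $(1-\theta_{\max})/(1-\pi_e)$. Each line needs $O(1)$ descents in expectation.

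For line 4, divide the sketch into pages of $K$ buckets. Keep a balanced tree with the position of each page and its number of $\mathtt1$ symbols, which takes $O(S^K)$ bits. Choose a page through the tree in $O(K)$ time and scan it. A page of length $m$ is scanned at most $m$ times. The code length of a bucket has a bounded exponential moment (see the proof of Theorem 3), so $\mathbb E\,m^2=O(K^2)$. All scans together therefore cost $O(K\cdot S^K)$ in expectation.

### D. Analysis

**Theorem 3.** *For every independent-edge model, Algorithm 1 samples the shuffled law exactly. For every $\delta\in(0,1)$, its peak memory is $O(1+\mu+\log(1/\delta))$ with probability at least $1-\delta$. The implied constant is absolute.*

If an error is allowed, cells of small probability can be left out of the sketch and drawn independently. This matches Theorem 1 for every probability matrix.

**Theorem 4.** *There is an absolute constant $C$ such that, for every independent-edge model, every $\eta\in(0,1)$ and every $0<\varepsilon\le1-\eta$,*
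$$(1-\eta)D(C_\eta\sqrt\varepsilon)-2\log(N+2)-C_\eta\ \le\ M_\varepsilon\ \le\ C\Big(D(\sqrt\varepsilon/4)+\log\frac{N_v}{\varepsilon}\Big).$$

Running Algorithm 1 on one part of the matrix at a time attains the rate in Theorem 2.

**Corollary 2.** *There is an absolute constant $C$ such that the following holds for every independent-edge model and $C\log N_v\le M\le\mu$. Some $M$-bit sampler never repeats a cell, produces a graph within distance $N^{-2}$ of the model, and has $H(\Lambda\mid G)\ge\mu(\log M-C)$.*

## V. Memory of Kronecker Family Models

### A. KPGM

Put $\psi(s)=\ln S_s$ and $h(s)=\psi(s)+(2-s)\psi'(s)$. Since $h'(s)=(2-s)\psi''(s)$, the function $h$ is nondecreasing on $[1,2]$, and $h(2)=\ln S_2$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. For KPGM:*

*(i) If $S_2<1$, then $M_\varepsilon=O(K)$.*

*(ii) If $S_2>1$ and $h(1)<0$, then $h$ has a unique zero $s\in(1,2)$, and*
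$$M_\varepsilon=\Theta\Big(\big(S_s^K/\sqrt K\big)^{1/(2-s)}\Big).$$

*(iii) If $h(1)>0$, then $(1-o(1))S^K\le M_\varepsilon\le O(S^K)$.*

The theorem does not cover the boundaries $S_2=1$ and $h(1)=0$.

The entropy of $\Theta/S$ is at most $2\ln b$, which gives $h(1)\ge2\ln(S/b)$. Case (iii) therefore contains every seed with $S>b$, and cases (i) and (ii) concern graphs with fewer edges than nodes. The three seeds used in [1] have $(b,S)=(2,2.2)$, $(3,3.31)$ and $(3,3.63)$, so all lie in case (iii). For these seeds, $S^K$ independent draws produce only about $S_2^K/2=o(S^K)$ colliding pairs. Preventing those few collisions still costs a bit for almost every edge.

The transition at $S_2=1$ is discontinuous. In case (ii) the exponential growth rate is $\psi(s)/(2-s)=-\psi'(s)\ge\ln(1/\theta_{\max})$, which stays positive as $S_2\downarrow1$. For example, the seed $[0.88\ 0.3;\ 0.3\ 0.2]$ needs $O(\log N_v)$ bits, while $[0.9\ 0.3;\ 0.3\ 0.2]$ needs about $N_v^{0.69}$.

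Exact sampling has no such transition. By Corollary 1(b) and Theorem 3, its optimal peak memory is $\Theta(S^K)$ with high probability, even in case (i).

### B. GP Sampling and Edge-by-Edge with Rejection

The bounds also limit any reimplementation of the two rejection-based samplers studied in [1]. We regard each as writing its edges in the order in which it creates them.

**Corollary 3.** *Consider KPGM with $S>b$.*

*(a) For fixed $\varepsilon\in(0,1)$, the least memory of a sampler within distance $\varepsilon$ of the GP list is $\Theta\big(S^K/K^{(b^2-1)/2}\big)$ bits.*

*(b) An $M$-bit sampler that exactly reproduces the list of edge-by-edge sampling with rejection, with $X=\lceil S^K\rceil$ edges, has $M=\Omega(S^K)$.*

### C. mKPGM

In mKPGM the two sides of a cut must do more than avoid each other. They must also agree on the hidden layers, and this cost is present for every seed.

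**Theorem 6.** *Fix $\varepsilon\in(0,1)$, and let $\ell=\ell(K)$ satisfy $\ell<K$ and $\ell\to\infty$. For mKPGM,*
$$M_\varepsilon=\Theta\big(S^K+\ell S^\ell\big).$$

The choice $\ell=\lceil K/2\rceil$ in the timing experiments of [1] gives $\Theta(1)$ bits per edge. Tying only the last level ($\ell=K-1$) gives $\Theta(K)$ bits per edge, so storing the entire edge list is then optimal up to a constant. This holds even when $S_2<1$, where the untied model needs only $O(K)$ bits in total.

## VI. Conclusions

For Kronecker models with growing average degree, the correctness of GP sampling cannot be combined with both the random order and the small memory of edge-by-edge generation. For KPGM the cost of random order is then $\Theta(1)$ bits per edge, and Algorithm 1 attains it exactly in $O(K)$ expected operations per edge. For mKPGM the cost can reach $\Theta(K)$ bits per edge. The optimal constant in Theorem 5(iii) and the two boundary cases remain open.

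## Appendix

In the lower bounds we stop every sampler after $N+1$ outputs. This changes neither its repeat probability nor the probability of any simple list.

We use the following *random cut* twice. Given a list of length $n$, draw $j\sim\mathrm{Bin}(n,1/2)$. Let $X_1$ be the set of the first $j$ cells and $X_2$ the set of the remaining cells. Write $P$ for the law of $(X_1,X_2)$ under the shuffled law, and $Q$ for its law under an $M$-bit sampler. Then:

- $d_{TV}(P,Q)$ is at most the distance between the laws of the lists.
- Under $P$, each edge of $G$ goes to $X_1$ or $X_2$ by an independent fair coin.
- Under $Q$, the two sets are independent given $Z=(n,j,W_j)$, which takes $J\le(N+2)^2\,2^{M+1}$ values.

**Proof of Lemma 1:** Let $\mathcal F_e$ consist of $Z$ and the restrictions of the $X_i$ to the cells before $e$. Given $Z$, conditioning on each set separately preserves independence. So the events $e\in X_i$ are independent given $\mathcal F_e$. The rule guesses the least index whose event has the largest conditional probability. On histories of probability zero it guesses 1.

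Given $\mathcal F_e$, let $u_e$ be the probability that $e$ is a mistake, and $c_e$ the probability that $e$ lies in at least two sets. We claim that
$$u_e\le2\sqrt{c_e}.\tag{2}$$
Rank the events by decreasing probability, with the guessed one first. Let $\alpha$ be the probability that some event of even rank occurs. Comparing neighbouring ranks shows that some event of odd rank occurs with probability at least $\alpha$. It also shows that some event of odd rank greater than 1 occurs with probability at most $\alpha$. Thus $c_e\ge\alpha^2$ and $u_e\le2\alpha$, which proves (2).

Let $\Delta_e\supseteq\Delta$ be the event that no cell before $e$ lies in two sets. It is determined by $\mathcal F_e$. The number $\rho_e=\mathbb E[\mathbf 1_{\Delta_e}c_e]$ is the probability that $e$ is the first cell lying in two sets, so $\sum_e\rho_e\le\rho$. By (2), Jensen's inequality and Cauchy–Schwarz, the expectation in the lemma is at most
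$$\sum_ew_e\,\mathbb E[\mathbf 1_{\Delta_e}u_e]\le2\sum_ew_e\sqrt{\rho_e}\le2\|w\|_2\sqrt\rho.\qquad\blacksquare$$

**Proof of Theorem 1:** Apply the random cut, and take the rule of Lemma 1 for $Q$. Fix weights $w_e\in[0,1]$ and put
$$m=\sum_ew_e\pi_e,\qquad B=8\|w\|_2\sqrt\rho/\eta .$$
For a value $z$ of $Z$ and a disjoint pair of sets, let $\mathrm{err}_z$ be the total weight of the mistakes when the rule is run on that pair with $z$. Let $A$ be the set of disjoint pairs with $\mathrm{err}_z\le B$ for some $z$.

By Lemma 1 and Markov's inequality, $Q$ gives mass at most $\eta/4$ to the disjoint pairs outside $A$. (If $B=0$, it gives them mass zero.) Since $P$ is supported on disjoint pairs,
$$\eta\le1-d_{TV}(P,Q)=\sum\min(P,Q)\le P(A)+\eta/4.\tag{3}$$

We now bound $P(A)$. The sum $w(G)=\sum_{e\in G}w_e$ has mean $m$ and variance at most $m$. By Chebyshev's inequality, $w(G)\ge m-2\sqrt{m/\eta}$ except with probability $\eta/4$.

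Fix $z$ and $G$. The guess for an edge depends only on the coins of earlier edges, so under $P$ the mistake indicators of the edges are independent fair coins. Put $\kappa=1-\eta/2$, and choose $\lambda>0$ with $(1+2^{-\lambda})/2=2^{-\kappa}$. The function $x\mapsto\log((1+2^{-\lambda x})/2)$ is convex, so it is at most $-\kappa x$ on $[0,1]$. Therefore
$$P(\mathrm{err}_z\le B\mid G)\le2^{\lambda B}\prod_{e\in G}\frac{1+2^{-\lambda w_e}}2\le2^{\lambda B-\kappa w(G)}.$$
A union bound over $z$, together with (3), gives
$$\eta/2\le(N+2)^2\,2^{M+1}\,2^{\lambda B-\kappa(m-2\sqrt{m/\eta})}.$$
Take logarithms and use $2\sqrt{m/\eta}\le\eta m/2+2/\eta^2$. With
$$C_\eta=\max\Big\{\frac{8\lambda}{\eta(1-\eta)},\ \frac2{\eta^2}+\log\frac4\eta\Big\},\qquad r=C_\eta\sqrt\rho,$$
we obtain
$$M\ge(1-\eta)\big(m-r\|w\|_2\big)-2\log(N+2)-C_\eta .$$

It remains to choose $w$ so that $m-r\|w\|_2=D(r)$. If $r=0$, take $w\equiv1$. If $r^2\ge\sum_e\pi_e^2$, take $w\equiv0$. Otherwise $\tau=\tau(r)$ is positive and $\sum_e\min(\pi_e,\tau)^2=r^2$. Take $w_e=\min(\pi_e,\tau)/\tau$. Then $\|w\|_2=r/\tau$, and
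$$m-r\|w\|_2=\sum_ew_e\big(\pi_e-\min(\pi_e,\tau)\big)=D(r).\qquad\blacksquare$$

**Proof of Corollary 1:** (a) By (1), $D(C_\eta)\ge\mu-C_\eta N_v$. Theorem 1 with $\rho=1$ gives $\liminf M_\varepsilon/\mu\ge1-\eta$ for every sufficiently small $\eta>0$.

(b) Fix $\eta\in(0,1/2)$. Suppose that the peak memory is at most $(1-2\eta)\mu$ with probability at least $\eta$, and truncate there. The truncated sampler never repeats a cell and is within distance $1-\eta$ of the shuffled law. Theorem 1 with $\rho=0$ gives $\eta\mu\le2\log(N+2)+C_\eta+1$, which eventually fails. $\blacksquare$

**Proof of Theorem 2:** Cut the unconditioned list, of length $n$, into blocks of $M+1$ cells, with the last possibly shorter. Add empty blocks to make their number constant. Let $Z$ consist of $n$ and the states between nonempty blocks. Apply Lemma 1 with $w\equiv1$, so that $\|w\|_2=N_v$. Conditioned on a simple list, the expected number of mistakes is at most $2N_v\sqrt\rho/(1-\rho)$.

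Given $G$, and hence $n$, encode a simple list in three parts:

1. The states in $Z$, at $M+1$ bits each. This takes at most $n$ bits.
2. The number of mistakes, and the cell and true block of each mistake. Each item takes $\lceil\log(N+1)\rceil$ bits.
3. The orders inside the blocks, encoded jointly in at most $n\log(M+1)+1$ bits.

The decoder runs through the cells, applies the rule, and corrects the listed mistakes. This recovers the blocks, and part 3 recovers the list. For each $G$ the code is prefix-free, so its expected length is at least $H(\Lambda\mid G)$. $\blacksquare$

**Proof of Theorem 3:** Fix a sketch of positive probability. It occurs exactly when each interval coded $\mathtt0$ contains no edge and each interval coded $\mathtt1$ contains one. Indeed, these conditions force every starred interval to contain at least two edges. They also involve disjoint sets of cells. Hence, given the sketch, the edges in the intervals coded $\mathtt1$ are independent with laws $\nu_I$.

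Line 5 therefore redraws the graph from its conditional law given the sketch. Line 4 orders the intervals uniformly and independently of these draws. This proves exactness.

The sketch has $\lceil\mu\rceil+2Y$ symbols, where $Y$ is the number of stars. Suppose that $G=\{e_1<\dots<e_k\}$, and put $g_i=x_{e_{i+1}}-x_{e_i}$. Every starred interval contains two consecutive edges. A pair at distance $g$ lies in at most one dyadic interval of each length $2^{-d}$, $d\ge0$, and only if $2^{-d}>g$. Thus
$$2^Y\le\prod_{i<k}\max(1,2/g_i).$$
Let $\varphi(g)=\exp(-ag)\max(1,\sqrt{2/g})$, where the absolute constant $a>0$ is chosen so that $\int_0^\infty\varphi\le1/4$. The function $\varphi$ is decreasing. For $f>e$, the intervals $(x_f-\pi_f/2,\,x_f)$ are disjoint and lie to the right of $x_e$. Hence
$$\sum_{f>e}\pi_f\,\varphi(x_f-x_e)\le2\int_0^\infty\varphi\le\frac12 .$$
We also have $\sum_ig_i\le\mu$ and $\Pr(G=\{e_1,\dots,e_k\})\le\prod_i\pi_{e_i}$. Summing over $e_k,\dots,e_1$ in turn gives
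$$\mathbb E\,2^{Y/2}\le1+\exp(a\mu)\,\mu\sum_{k\ge1}2^{1-k}\le\exp((a+2)\mu).$$
Markov's inequality gives $Y=O(\mu+\log(1/\delta))$ with probability at least $1-\delta$.

Inside one bucket the gaps sum to at most 1 and the probabilities to at most 2. The same calculation then gives the bound $1+4\exp(a)$, which was used in Section IV-C. $\blacksquare$

**Proof of Theorem 4:** A sampler within distance $\varepsilon$ has repeat probability at most $\varepsilon$. The lower bound therefore follows from Theorem 1.

For the upper bound, put $r=\sqrt\varepsilon/4$. Call $e$ *heavy* if $\pi_e>2\tau(r)$, and *light* otherwise. Then
$$\sum_{\text{heavy}}\pi_e\le2D(r),\qquad\sum_{\text{light}}\pi_e^2\le4r^2=\varepsilon/4 .$$
Give each light cell an independent $\mathrm{Poisson}(\pi_e)$ multiplicity in place of its Bernoulli indicator, as in ball dropping [17]. These two laws are within distance $\pi_e^2$, so the total error is at most $\varepsilon/4$. The light cells can now be generated as $R$ independent draws proportional to $\pi_e$, where $R$ is Poisson with mean at most $N$.

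The sampler stores the sketch of the heavy cells and the number of light draws still pending. In each step it chooses uniformly among the pending draws and the remaining $\mathtt1$ symbols, and writes the corresponding cell. This lists the multiset in uniformly random order.

Except with probability $\varepsilon/2$, we have $R\le4N/\varepsilon$ and the sketch has length $O(D(r)+\log(4/\varepsilon))$. Truncating at the corresponding size completes the proof. $\blacksquare$

**Proof of Corollary 2:** Put $m=cM$ for a small absolute constant $c>0$. If $C$ is large enough, then $1\le m\le\mu$. Split the cells greedily into at most $N$ parts with masses $\mu_i\in[m,2m+1]$. Run Algorithm 1 on the parts in turn. If part $i$ has $n_i$ edges, Jensen's inequality gives
$$H(\Lambda\mid G)=\sum_i\mathbb E\log n_i!\ge\sum_i\mu_i(\log\mu_i-2)\ge\mu(\log m-2).$$
By Theorem 3 with $\delta=N^{-3}$, the peak memory is $O(m+\log N)$ except with probability $N^{-2}$. For suitable $c$ and $C$, this bound is at most $M-1$, and we truncate there.

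There are at most $(N+1)^N$ simple lists. By Fano's inequality, truncation changes each of $H(\Lambda)$ and $H(G)$ by $O(1)$. Their difference is $H(\Lambda\mid G)$. $\blacksquare$

**Proof of Theorem 5:** By Theorem 4, it suffices to estimate $D(r)$ for each fixed $r>0$.

(i) Here $\sum_e\pi_e^2=S_2^K\to0$, so $D(r)=0$ for large $K$.

For the other cases, let $\mathbb E_s$ denote expectation over a cell chosen with probability $\pi_e^s/S_s^K$. Under this law, $\ln\pi_e$ is a sum of $K$ bounded i.i.d. variables, each with mean $\psi'(s)$ and variance $\psi''(s)$.

(ii) Since $h(1)<0<h(2)$, the seed entries are not all equal. Hence $\psi''>0$, and $h$ has a unique zero $s\in(1,2)$. By the Berry–Esseen theorem, there is a constant $a$ such that, for large $K$:

- $\ln\pi_e$ falls in any given interval of length $a$ with probability $O(K^{-1/2})$;
- this probability is $\Omega(K^{-1/2})$ if the interval lies within $\sqrt K$ of $K\psi'(s)$.

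For the second statement, choose $a$ so large that the Gaussian mass of the interval exceeds three times the Berry–Esseen error.

Let $|\ln\tau-K\psi'(s)|\le\sqrt K/2$, and put $y=\pi_e/\tau$. Since $1<s<2$, the functions $\min(y^{2-s},y^{-s})$ and $(y-1)_+y^{-s}$ decay exponentially in $|\ln y|$. Both are bounded away from zero for $\ln y\in[1,1+a]$. Summing over intervals of length $a$ gives, uniformly in such $\tau$,
$$\sum_e\min(\pi_e,\tau)^2=S_s^K\tau^{2-s}\,\mathbb E_s\big[\min(y^{2-s},y^{-s})\big]=\Theta\big(S_s^K\tau^{2-s}/\sqrt K\big),\tag{4}$$
$$\sum_e(\pi_e-\tau)_+=S_s^K\tau^{1-s}\,\mathbb E_s\big[(y-1)_+y^{-s}\big]=\Theta\big(S_s^K\tau^{1-s}/\sqrt K\big).\tag{5}$$
Put $\tau_*=(\sqrt K/S_s^K)^{1/(2-s)}$. The equation $h(s)=0$ gives $\ln\tau_*=K\psi'(s)+O(\log K)$, so (4) and (5) apply to constant multiples of $\tau_*$.

The left side of (4) is monotone in $\tau$, so $\tau(r)=\Theta(\tau_*)$. Then (5) gives $D(r)=\Theta(1/\tau_*)$. This grows exponentially because $S_s>S_2>1$, and so it absorbs the logarithmic terms of Theorem 4.

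(iii) Put $\gamma=h(1)/2$ and $F=\{e:\ln\pi_e\ge K(\psi'(1)-\gamma)\}$. The law of large numbers at $s=1$ gives $\sum_{e\in F}\pi_e=(1-o(1))S^K$. Moreover,
$$|F|\le S^K\exp\big(-K(\psi'(1)-\gamma)\big)=S^{2K}\exp(-K\gamma).$$
By (1), $(1-o(1))S^K\le D(r)\le S^K$. Since $\eta$ in Theorem 4 can be arbitrarily small, the claim follows. $\blacksquare$

**Proof of Corollary 3:** (a) The expected numbers of edges in the groups, divided by $S^K$, are the probabilities of a multinomial distribution with $K$ trials and parameters $\theta_{ij}/S$. By Stirling's formula, the largest expectation is $\mu_*=\Theta(S^K/K^{(b^2-1)/2})$. Since $S>b$, we have $\mu_*/N_v\to\infty$.

Given a sampler for the GP list, suppress every output outside a group that attains $\mu_*$. This costs $O(K)$ extra bits for the original step counter. The result is within distance $\varepsilon$ of the shuffled law of that group. Corollary 1(a) gives $M\ge(1-o(1))\mu_*$.

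Conversely, run Algorithm 1 on the groups in turn. Theorem 3 with $\delta=\varepsilon/N$, followed by truncation, gives $O(\mu_*+K)$ bits.

(b) A simple list $e_1,\dots,e_X$ has probability
$$\prod_{i=1}^X\frac{\pi_{e_i}}{S^K-\sum_{j<i}\pi_{e_j}} .$$
Each inner sum is at most $X\theta_{\max}^K=o(S^K)$. Given $G$, every order therefore has probability at most $2^{o(X)}/X!$. Thus $H(\Lambda\mid G)\ge X(\log X-O(1))$. Theorem 2 with $\rho=0$ gives $\log(M+1)\ge\log X-O(1)$. $\blacksquare$

**Proof of Theorem 6:** *Upper bound.* Store the edges of $G_\ell$ at $O(\ell)$ bits each. For each edge of $G_\ell,\dots,G_{K-1}$, store $b^2$ bits marking its children. Repeatedly choose a marked child in the last layer uniformly, write it, and clear its bit. The expected size is $O(\ell S^\ell+\sum_{k\le K}S^k)=O(\ell S^\ell+S^K)$. Truncate at $1/\varepsilon$ times this expectation.

*Lower bound.* Apply the random cut, and let $P_1,P_2$ be the marginals of $P$. We first show that, for every event $A$ and every $t>0$,
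$$1-d_{TV}(P,Q)\le P(A^c)+2/t+Jt^2\,(P_1\times P_2)(A).\tag{6}$$
This is a one-shot form of the fact that common information is at least mutual information [18].

Write $Q(x,y)=\sum_zq_z\alpha_z(x)\beta_z(y)$, and put $\bar\alpha=\sum_zq_z\alpha_z$ and $\bar\beta=J^{-1}\sum_z\beta_z$. These are probability distributions, and $Q(x,y)\le J\bar\alpha(x)\bar\beta(y)$. The event
$$F=\{\bar\alpha(x)\le tP_1(x)\ \text{ and }\ \bar\beta(y)\le tP_2(y)\}$$
satisfies $P(F^c)\le2/t$ and $Q(A\cap F)\le Jt^2(P_1\times P_2)(A)$. Since $1-d_{TV}(P,Q)\le P((A\cap F)^c)+Q(A\cap F)$, inequality (6) follows.

Take $t=4/(1-\varepsilon)$. By (6), any events $A$ with $P(A)\to1$ give
$$M\ge-\log(P_1\times P_2)(A)-O(K).\tag{7}$$

Let $X_i^{(k)}$ be the set of level-$k$ ancestors of the cells in $X_i$, and put $Y_k=|X_1^{(k)}\cap X_2^{(k)}|$. We next bound $Y_k$ under $P$, for $\ell\le k<K$.

The size $|G_k|$ has mean $S^k$. Its variance $v_k$ satisfies $v_\ell\le S^\ell$ and $v_{k+1}\le S^2v_k+S^{k+1}$. Thus $v_k/S^{2k}\le\sum_{i\ge\ell}S^{-i}\to0$.

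The descendants of an edge form a Galton–Watson process with mean $S>1$. Let $q>0$ be its survival probability. An edge of $G_k$ has a descendant in $G_{K-1}$, possibly itself, with probability at least $q$. The first such descendant sends its child $(1,1)$ to $X_1$ and its child $(1,2)$ to $X_2$ with probability $\theta_{11}\theta_{12}/4$. So, given $G_k$, its edges contribute to $Y_k$ independently, each with probability at least $\sigma=q\theta_{11}\theta_{12}/4$.

By Chebyshev's inequality, both of the events
$$A_1=\{Y_\ell\ge\sigma S^\ell/2\},\qquad A_2=\{Y_{K-1}\ge\sigma S^{K-1}/2,\ \ X_1\cap X_2=\emptyset\}$$
have $P$-probability tending to 1.

Under $P_1\times P_2$, the level-$\ell$ cells contribute to $Y_\ell$ independently. Each does so with probability at most the square of its KPGM probability, and these squares sum to $S_2^\ell$. With $u=\lceil\sigma S^\ell/2\rceil$, and since $S_2<S$,
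$$(P_1\times P_2)(A_1)\le\frac{(S_2^\ell)^u}{u!}\le\Big(\frac{3S_2^\ell}{u}\Big)^u=2^{-\Omega(\ell S^\ell)}.$$

For $A_2$, work again under $P_1\times P_2$, and condition on $X_1^{(K-1)}$ and $X_2^{(K-1)}$. The sets of children of these parents are then independent, across parents and across the two sides. Each consists of independent $\mathrm{Bernoulli}(\theta_{ij}/2)$ choices conditioned to be nonempty. Every common parent therefore puts its child $(1,1)$ into both sets with probability at least $\theta_{11}^2/4$. Hence
$$(P_1\times P_2)(A_2)\le(1-\theta_{11}^2/4)^{\sigma S^{K-1}/2}=2^{-\Omega(S^K)}.$$

Applying (7) to $A_1$ and $A_2$ gives $M\ge\Omega(\max\{\ell S^\ell,S^K\})-O(K)$. Since $K=o(S^K)$, the theorem follows. $\blacksquare$

## References

[1] S. Moreno, J. J. Pfeiffer III, J. Neville, and S. Kirshner, "A scalable method for exact sampling from Kronecker family models," in *ICDM*, 2014, pp. 440–449.

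[2] J. Leskovec, D. Chakrabarti, J. Kleinberg, C. Faloutsos, and Z. Ghahramani, "Kronecker graphs: An approach to modeling networks," *JMLR*, vol. 11, pp. 985–1042, 2010.

[3] S. Moreno, S. Kirshner, J. Neville, and S. V. N. Vishwanathan, "Tied Kronecker product graph models to capture variance in network populations," in *Allerton*, 2010.

[4] D. Chakrabarti, Y. Zhan, and C. Faloutsos, "R-MAT: A recursive model for graph mining," in *SDM*, 2004, pp. 442–446.

[5] S. Moreno, J. J. Pfeiffer III, and J. Neville, "Scalable and exact sampling method for probabilistic generative graph models," *Data Mining and Knowledge Discovery*, vol. 32, no. 6, pp. 1561–1596, 2018.

[6] A. S. Ramani, N. Eikmeier, and D. F. Gleich, "Coin-flipping, ball-dropping, and grass-hopping for generating random graphs from matrices of edge probabilities," *SIAM Review*, vol. 61, no. 3, pp. 549–595, 2019.

[7] L. Hübschle-Schneider and P. Sanders, "Linear work generation of R-MAT graphs," arXiv:1905.03525, 2019.

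[8] D. Ting, "Simple, optimal algorithms for random sampling without replacement," arXiv:2104.05091, 2021.

[9] T. Hagerup and F. Kammer, "Succinct choice dictionaries," arXiv:1604.06058, 2016.

[10] B. Menuhin and M. Naor, "Shuffling cards when you are of very little brain: Low memory generation of permutations," arXiv:2505.01287, 2025.

[11] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, "The quantum communication complexity of sampling," in *FOCS*, 1998.

[12] M. Göös and T. Watson, "A lower bound for sampling disjoint sets," *ACM Transactions on Computation Theory*, vol. 12, no. 3, 2020.

[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *JCSS*, vol. 68, no. 4, pp. 702–732, 2004.

[14] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity: New Directions and Recent Results*, 1976.

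[15] P. Flajolet, M. Pelletier, and M. Soria, "On Buffon machines and numbers," in *SODA*, 2011.

[16] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell System Technical Journal*, vol. 38, pp. 933–967, 1959.

[17] H. Yun and S. V. N. Vishwanathan, "Efficiently sampling multiplicative attribute graphs using a ball-dropping process," arXiv:1202.6001, 2012.

[18] A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, vol. 21, no. 2, pp. 163–179, 1975.
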